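# Slide Independence in Social Ranking without Neutrality or Independence from the Worst Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki, Aleandri, and Moretti characterized the lexicographic excellence solution (lex-cel) by strong slide independence (SSI) and two further axioms. We determine what SSI implies by itself for solutions that map every weak order on coalitions to a weak order on individuals. Assume non-imposition: no strict comparison of two individuals is fixed in advance. With at least four individuals, SSI then leaves only total indifference and four rules with a fixed tie-breaking order: lex-cel, its dual, and their inverses. Hence, two coalitional rankings suffice to identify lex-cel among all SSI solutions. With three individuals, exactly four more rules appear, again up to tie-breaking. We also describe all SSI solutions without non-imposition. Finally, with at least three individuals, non-imposition, tops-only, and slide independence leave only plurality with fixed handicaps, its inverse, and total indifference, apart from a free value at the ranking that ties all coalitions.

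**Keywords:** Social ranking solution, Lexicographic excellence solution, Plurality, Slide independence, Non-imposition

## 1. Introduction

An independence axiom only names information that a rule must ignore. When the rule must also return a transitive ranking, however, such an axiom can nearly determine it. The classical example is Wilson's theorem [12]: Arrow's independence and non-imposition leave only dictatorial, inversely dictatorial, and null rules. This study proves results of that kind for social ranking solutions (SRSs), which turn a ranking of coalitions into a ranking of individuals [5].

Our starting point is the work of Suzuki, Aleandri, and Moretti [8] on *lex-cel* and *plurality*. Its central axioms are *slide independence* (SI), introduced in [9], and *strong slide independence* (SSI). Both say that moving a family of tied coalitions in which two individuals appear equally often does not affect their comparison. Table 1 places that work among related characterizations.

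**Table 1: Earlier characterizations**

| SRS | Axioms | Note |
|---|---|---|
| lex-cel [2, 3] | NT, (weak) coalitional anonymity, monotonicity, IWS | |
| lex-cel [1] | strict desirability, symmetry, coalitional anonymity, IWS | |
| lex-cel [10, 11], plurality [10] | consistency axioms and complementary axioms | variable domain |
| lex-cel [8] | WIVIP, IWS, SSI | |
| plurality [8] | NT, WIVIP, TO, SI | |

NT: neutrality; IWS: independence from the worst set; TO: tops-only. WIVIP is a unanimity-type condition, defined in Section 2.

We remove NT, WIVIP, and IWS from the last two rows and find all the solutions that remain under *non-imposition* (NI), a condition implied by each of NT and WIVIP. For SSI, we then remove NI as well. Table 2 lists the results, with $n$ denoting the number of individuals.

**Table 2: Results of this study**

| Axioms | Scope | Solutions |
|---|---|---|
| NI, SSI (Theorem 2) | $n\ge4$ | four lexicographic rules with fixed tie-breaking; total indifference |
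| SSI, outcomes at two rankings (Corollary 1) | $n\ge4$ | lex-cel |
| NI, SSI (Proposition 1) | $n=3$ | eight rules with fixed tie-breaking; total indifference |
| SSI (Theorem 3) | $n\ge3$ | fixed tiers, each ranked by one of the above or by a "narrow" rule |
| NI, TO, SI (Theorem 4) | $n\ge3$; inputs with two or more classes | plurality with fixed handicaps; its inverse; total indifference |

Thus IWS, which drives the lexicographic argument in [1, 2, 3, 8], is not needed to obtain the lexicographic form when $n\ge4$. SSI, NI, and transitivity of the output already force it.

**Remark 1.** NI and the pattern "direct, inverse, or null" come from Wilson [12]. The choice between lex-cel and its dual parallels the theorem of d'Aspremont and Gevers [4], who obtain leximin or leximax from separability and ordinal level comparability under anonymity and the strong Pareto principle. We assume no symmetry or Pareto condition, and our count vectors range over a bounded set. The device of stripping balanced families from a class is taken from [8]. The last step of Theorem 4 is in the spirit of Shi's description of alcoves by inequalities on triples [6]. Our proofs do not rely on any of these results.

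Section 2 gives the model and the axioms, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Model

Let $X=\{1,\dots,n\}$ with $n\ge3$, let $\mathfrak X:=2^X$, and put $q:=2^{n-3}$. Write $\mathcal R(A)$ for the set of weak orders (complete and transitive relations) on $A$. A *ranking* $\succsim\in\mathcal R(\mathfrak X)$ is displayed through its equivalence classes as $\Sigma_1\succ\cdots\succ\Sigma_l$. We write "rest" for the class of all coalitions not otherwise listed. The ranking with a single class is $\succsim^0$.

For $\Delta\subseteq\mathfrak X$, let $\Delta[x]:=\{S\in\Delta\mid x\in S\}$. Put $x_k:=|\Sigma_k[x]|$ and $\theta_\succsim(x):=(x_1,\dots,x_l)$.

**Definition 1.** An *SRS* is a function $R:\mathcal R(\mathfrak X)\to\mathcal R(X)$.

Its value at $\succsim$ is $R_\succsim$, with strict part $P_\succsim$ and symmetric part $I_\succsim$. We omit the subscript when the ranking is clear. The *outcome* for $x,y$ is the restriction of $R_\succsim$ to $\{x,y\}$.

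A family $\Delta$ is *balanced* for $x,y$ if $|\Delta[x]|=|\Delta[y]|$. A *slide* for $x,y$ moves a balanced subfamily of one class into another class. If the first class becomes empty, it is deleted. Otherwise the slide is *proper*.

**Definition 2** (see [8]). An SRS satisfies

- *SSI* (*SI*) if, for all $x,y$, no slide (no proper slide) for $x,y$ changes their outcome;
- *TO* if $R_\succsim$ depends only on $\Sigma_1$;
- *IWS* if, whenever $l\ge2$, every strict comparison survives splitting $\Sigma_l$ into several classes;
- *NT* if permuting the individuals in the input permutes them in the same way in the output;
- *WIVIP* if, whenever $l=2$, we have $xPy$ for all $x\in\bigcap\Sigma_1$ and $y\notin\bigcap\Sigma_1$.

**Definition 3.** An SRS satisfies *NI* if, for all $x,y$, some ranking with at least two classes gives $xRy$.

NT implies NI by the ranking $\{X\}\succ\text{rest}$. WIVIP implies NI by the rankings $\{\{x\}\}\succ\text{rest}$.

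For $x\ne y$, the *word* $w_{xy}$ is $\theta_\succsim(x)-\theta_\succsim(y)$ with its zero entries deleted. Its entries sum to zero. Its *norm* is the sum of its positive entries.

**Definition 4.** *Lex-cel* $R^L$ has $xPy$ exactly when the first entry of $w_{xy}$ is positive. *Dual lex-cel* $R^{DL}$ has $xPy$ exactly when the last entry is negative. *Plurality* $R^P$ has $xRy$ exactly when $x_1\ge y_1$. The *null rule* always ties all individuals.

The *inverse* of an SRS reverses every output. We call $R^L$, $R^{DL}$, and their inverses the four *lexicographic rules*. An SRS is equipped with *fixed tie-breaking* by choosing a weak order on $X$, independent of the input, and using it to compare tied individuals. This weak order may tie everyone.

Finally, let $D_{xy}:=\{S\mid x\in S,\ y\notin S\}$, so that $|D_{xy}|=2q$. As in [7], coalitions outside $D_{xy}\cup D_{yx}$ are called *nondiscriminating* for $x,y$. The norm of $w_{xy}$ is at most $2q$, with equality exactly when no class meets both $D_{xy}$ and $D_{yx}$.

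**Definition 5.** The *signature* of $\succsim$ for $(x,y)$ is $w_{xy}$ if its norm is less than $2q$. Otherwise it is the restriction of $\succsim$ to $D_{xy}\cup D_{yx}$.

## 3. Results

### 3.1. Preliminary lemmas

**Lemma 1.** *An SRS satisfies SSI if and only if the outcome for each pair depends only on the signature for that pair.*

*Proof.* For the 'if' part, note that a slide preserves the word. If the norm is $2q$, a balanced subfamily of a class consists of nondiscriminating coalitions. Hence slides preserve signatures.

For the 'only if' part, observe that SSI also lets us move a balanced subfamily of a class into a *new* class at any position. For a proper subfamily, this is the reverse of a slide. A whole class can first be merged into another class.

Move $\emptyset$ into a new bottom class $\Omega$. From each other class $\Sigma_k$, move a balanced family into $\Omega$ so that exactly $|x_k-y_k|$ coalitions remain, all in $D_{xy}$ or all in $D_{yx}$. We reach a ranking
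$$\Gamma_1\succ\cdots\succ\Gamma_r\succ\Omega$$
with the same outcome. If the norm is $2q$, this ranking is determined by the signature.

Otherwise, $\Omega$ meets both $D_{xy}$ and $D_{yx}$. Take $S\in\Gamma_i\cap D_{xy}$, $S'\in\Omega\cap D_{xy}$, and $T\in\Omega\cap D_{yx}$. Sliding $\{S',T\}$ into $\Gamma_i$ and then $\{S,T\}$ into $\Omega$ exchanges $S$ and $S'$. Successive exchanges of this kind produce every arrangement of $D_{xy}$ with the same number of members in each class. The same holds for $D_{yx}$. Thus the outcome depends only on the word. ∎

To compare three individuals, we place coalitions on a line. A map $p:\mathfrak X\to\mathbb R$ represents the ranking in which $S\succsim T$ if and only if $p(S)\le p(T)$. Better coalitions lie further left.

Let $V$ be the group of finitely supported functions $v:\mathbb R\to\mathbb Z$ with sum zero, and let $e_t$ be the indicator of $t$. Put
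$$\|v\|:=\sum_t\max(v(t),0)=\tfrac12\sum_t|v(t)|,\qquad B_k:=\{v\in V\mid\|v\|\le k\}.$$
A vector of norm $k$ consists of $k$ positive *units* $e_s$ and $k$ negative units $-e_t$. Its word lists its nonzero values from left to right, and vectors with the same word are *copies* of each other. We write $\rho$ for a vector with word $(1,-1)$ and $\sigma$ for one with word $(1,-1,-1,1)$.

The vector
$$d_{xy}:=\sum_{S\in D_{xy}}e_{p(S)}-\sum_{S\in D_{yx}}e_{p(S)}$$
has word $w_{xy}$. Given a triple $Z=\{x,y,z\}$, define
$$u_x:=\sum_{S\cap Z=\{x\}}e_{p(S)}-\sum_{S\cap Z=\{y,z\}}e_{p(S)},$$
and define $u_y,u_z$ likewise. Then $d_{xy}=u_x-u_y$. The six sums involve disjoint families of $q$ coalitions each, so $(u_x,u_y,u_z)$ can be any element of $B_q^3$.

The coalitions defining $u_z$ are nondiscriminating for $x,y$. Under SSI, we may therefore *reset* $u_z$ to any vector of $B_q$, by moving only those coalitions, without changing the outcome for $x,y$.

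For an SRS satisfying SSI, let $C_{xy}$ (respectively $C^+_{xy}$) be the set of $v\in B_{2q-1}$ such that $d_{xy}=v$ gives $xRy$ (respectively $xPy$). By Lemma 1, these sets are well defined and closed under copies. For $v\in B_{2q-1}$, we have $v\notin C_{xy}$ if and only if $-v\in C^+_{yx}$.

**Lemma 2.** *Assume SSI and let $x,y,z$ be distinct. Suppose that $a\in C_{xy}$, $b\in C_{yz}$, $\min(\|a\|,\|b\|)\le q$, and $\|a+b\|<2q$. Then $a+b\in C_{xz}$. If also $a\in C^+_{xy}$ or $b\in C^+_{yz}$, then $a+b\in C^+_{xz}$.*

*Proof.* By transitivity, it suffices to find $u_x,u_y,u_z\in B_q$ with $u_x-u_y=a$ and $u_y-u_z=b$. Replacing $(u_x,u_y,u_z)$ by $(-u_z,-u_y,-u_x)$ interchanges the two differences, so we may assume $\|a\|\le q$.

Let $c:=a+b$ and $k:=\max(\|b\|,\|c\|,q)-q\le q$. The vectors $b$ and $c$ share at least $\max(\|b\|,\|c\|)-\|a\|$ positive units, and the same bound holds for negative units. So they share at least $k$ units of each sign. Let $h$ consist of $k$ shared units of each sign. Then $(u_x,u_y,u_z):=(c-h,\,b-h,\,-h)$ lies in $B_q^3$. ∎

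### 3.2. Main theorems

We first recall the characterizations that we strengthen.

**Theorem 1** ([8, Theorems 2 and 3]). *The only SRS satisfying WIVIP, IWS, and SSI is $R^L$. The only SRS satisfying NT, WIVIP, TO, and SI is $R^P$.*

Our main result replaces WIVIP and IWS by NI.

**Theorem 2.** *Let $n\ge4$. An SRS satisfies NI and SSI if and only if it is the null rule or one of the four lexicographic rules with fixed tie-breaking.*

*Proof.* The listed rules return weak orders, and the outcome for each pair depends only on its word. The words $(1,-1)$ and $(-1,1)$ witness NI. This proves the 'if' part.

For the converse, assume SSI. Call a pair $\{x,y\}$ *free* if some ranking gives $xRy$ and some ranking gives $yRx$. We prove a statement that will be needed again:

> $(\ast)$ If $Y\subseteq X$, $|Y|\ge3$, and all pairs in $Y$ are free, then $R$ coincides on $Y$ with a listed rule.

It suffices to treat $|Y|=3$. Indeed, the five types of rule are distinguished by the outcomes at $\rho$ and $\sigma$ for any one pair. So triples sharing a pair have the same type, and hence all triples in $Y$ do. The tie-breaking order is $R_{\succsim^0}$.

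Name the three individuals so that $1R2R3$ at $\succsim^0$. Thus $0\in C_{12}\cap C_{23}\cap C_{13}$. Let $\mu(x,y)$ be the least value of $\|d_{xy}\|$ over rankings with $xRy$, and put
$$\alpha:=\mu(2,1),\qquad\beta:=\mu(3,2),\qquad\gamma:=\mu(3,1).$$

Two operations preserve both the hypothesis and the conclusion of $(\ast)$. *Reversing the input* reflects the line. *Inverting the output*, followed by exchanging the names 1 and 3, interchanges $\alpha$ and $\beta$. Using these operations and renaming when needed, we prove:

- (i) $\min(\alpha,\beta)\le1$.
- (ii) We may assume $\gamma\le1$.
- (iii) Either $R$ is null on $Y$, or we may assume that $xPy$ whenever $\|d_{xy}\|<2q$ and $w_{xy}$ starts with a positive entry.
- (iv) In the second case, the same conclusion holds when $\|d_{xy}\|=2q$.

Together with Lemma 1 for the empty word, these statements give $(\ast)$.

We will use a ranking with
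$$3R1,\qquad\|u_1\|=\min(q,\gamma),\qquad\|u_1\|+\|u_3\|=\gamma.\tag{1}$$
If $\gamma=2q$, every ranking with $3R1$ has this form. If $\gamma<2q$, divide the units of a norm-$\gamma$ vector of $C_{31}$ between $-u_1$ and $u_3$.

*Proof of (i).* Suppose $\alpha,\beta\ge2$. In (1), there is a walk in $B_q$ from $u_1$ through $0$ to $u_3$ consisting of $\gamma$ steps of norm one. If $\gamma\le\alpha+\beta-2$, reset $u_2$ to a vertex of this walk with $\|u_2-u_1\|<\alpha$ and $\|u_3-u_2\|<\beta$. Then $1P2P3$, a contradiction. Therefore
$$\alpha+\beta-1\le\gamma\le2q.\tag{2}$$
In particular, $\alpha,\beta<2q$ and $\min(\alpha,\beta)\le q$. Lemma 2 and (2) now give
$$\text{if }a\in C_{21},\ b\in C_{32},\ \|a\|=\alpha,\ \|b\|=\beta,\text{ then at most one unit of }a\text{ cancels in }a+b.\tag{3}$$

Fix such $a$ and $b$. If all their nonzero entries are $\pm1$, some copy of $b$ is negative at two points where $a$ is positive, contrary to (3). So one of them has an entry of absolute value at least two. By inverting the output, we may assume it is $a$, at a point $s$. We treat $a(s)\ge2$. The case $a(s)\le-2$ is identical with positive and negative units interchanged.

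By (3), every negative entry of $b$ equals $-1$, so $b$ has at least two negative points. Replace $b$ by a copy with $b(s)=-1$ whose support meets that of $a$ only at $s$. Choose $s'$ with $a(s')<0$ and $t$ with $b(t)>0$. Put
$$a^\circ:=a-e_s+e_{s'},\qquad a':=a-e_s+e_t.$$

There is a walk with steps of norm one that goes from $0$ to $a^\circ$ in $\alpha-1$ steps, then to $a'$ in one step, and then to $a+b$ in $\beta-1$ steps. By (2), some vertex $h$ is within $q$ steps of every vertex. One of the consecutive vertices $a^\circ,a'$ is within $q-1$ steps of $h$. Both are at distance one from $a$, so $\|a-h\|\le q$.

Take $(u_1,u_2,u_3)=(-h,\,a-h,\,a+b-h)$. Then $3R2R1$. Reset $u_2$ to $a'-h$. Now $\|u_3-u_2\|=\beta-1$, so $2P3R1$, and hence $a'\in C_{21}$. But $a'$ has norm $\alpha$ and is positive at both $s$ and $t$. A copy of $b$ that is negative at $s$ and $t$ contradicts (3).

*Proof of (ii).* By (i), we may assume $\alpha\le1$. If $\alpha=1$, then $C_{21}$ contains $\rho$ or $-\rho$. If $\alpha=0$, individuals 1 and 2 are tied at $\succsim^0$. Since $\rho\in C_{21}$ or $-\rho\in C_{12}$, we reach the same conclusion after exchanging their names if necessary. After reversing the input if necessary, we have $\rho\in C_{21}$.

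Suppose that, with these names, $\gamma\ge2$. Take a ranking as in (1), and put $k:=\min(q,\gamma)\ge2$. Keep the coalitions defining $u_3$ fixed. Let $W$ be the set of $v\in B_q$ such that some placement of the other coalitions has $u_1=-v$ and $3R1$. Then $W$ has an element of norm $k$. By the minimality of $\gamma$, it has none of smaller norm.

Resetting first $u_2$ to $-(v+a)$ and then $u_1$ to $-(v+a+a')$ shows that
$$v\in W,\ \ a\in C_{12},\ \ a'\in C_{21},\ \ v+a,\ v+a+a'\in B_q\quad\Longrightarrow\quad v+a+a'\in W.\tag{4}$$
Taking $a=0$ and $a'$ a copy of $\rho$, we may move positive units to the left and negative units to the right. So $W$ contains a vector
$$v=e_{s_1}+\cdots+e_{s_k}-e_{t_1}-\cdots-e_{t_k},\qquad s_1<\cdots<s_k<t_1<\cdots<t_k.$$

If $\sigma\in C_{21}$, apply (4) with
$$a=0,\qquad a'=e_{s_1-1}-e_{s_1}-e_{s_2}+e_{t_1}.$$
Otherwise $-\sigma\in C_{12}$, and we apply (4) with
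$$a=-e_{s_1}+e_{t_1}+e_{t_k}-e_{t_k+1},\qquad a'=e_{t_k+1}-e_{t_k+2}.$$
In both cases $W$ contains a vector of norm $k-1$, a contradiction.

*Proof of (iii).* We may now assume $\rho\in C_{31}$. For $\gamma=1$, this needs at most a reversal of the input. For $\gamma=0$, all three individuals are tied at $\succsim^0$, so we may also exchange the names 1 and 3. Adding $0$ by Lemma 2 gives
$$C_{31}\subseteq C_{21}\subseteq C_{23},\qquad C_{31}\subseteq C_{32}\subseteq C_{12}\subseteq C_{13}.$$
Thus $\rho$ lies in all six sets $C_{xy}$.

Suppose $\rho$ lies in no $C^+_{xy}$. Then every vector of norm one gives a tie. By repeated use of Lemma 2, so does every vector of $B_{2q-1}$. At an arbitrary ranking, resetting $u_z$ to $0$ gives $xIzIy$. Hence $R$ is null on $Y$.

Otherwise, let $G$ be the intersection of the six sets $C^+_{xy}$. The vector $\rho$ is a sum of two copies of itself. So, by Lemma 2, $\rho\in C^+_{xy}$ implies $\rho\in C^+_{xz}\cap C^+_{zy}$. Iterating reaches all six ordered pairs, and therefore
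$$\rho\in G.\tag{5}$$

Each $v\in\{\sigma,-\sigma\}$ is the sum of a copy of $v$ and a copy of $\rho$, as one sees by moving a unit slightly. By (5), $v\in C_{xy}$ then implies $v\in C^+_{xz}\cap C^+_{zy}$, and iteration gives $v\in G$. Since $\sigma\in C_{12}$ or $-\sigma\in C_{21}$, the set $G$ contains $\sigma$ or $-\sigma$. Applying both symmetry operations preserves (5) and interchanges these two cases. So we may assume $\sigma\in G$.

We show by induction on the norm that $G$ contains every $v\in B_{2q-1}$ whose first nonzero value, say at $s$, is positive. Norm one is (5). For $\|v\|\ge2$, choose $s'$ with $(v-e_s)(s')>0$ and $t$ with $v(t)<0$.

- If $s'<t$, put $g:=e_{s'}-e_t$, a copy of $\rho$.
- Otherwise $s<t<s'$. Choose $r>s$ to the left of all other points in the support of $v$. Put $g:=e_s-e_r-e_t+e_{s'}$, a copy of $\sigma$.

In both cases, $v-g$ has norm $\|v\|-1$ and starts with a positive entry. Since $\|g\|\le2\le q$, Lemma 2 gives $v\in G$.

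*Proof of (iv).* Suppose that $\|u_x-u_y\|=2q$ and that the first nonzero value of $u_x-u_y$, at $s$, is positive. No units cancel in this difference. So $u_x$ and $u_y$ vanish to the left of $s$, and $u_x(s)\ge0\ge u_y(s)$.

Choose $s<r<r'$ with $r'$ to the left of all other points of their supports. Reset $u_z$ to $e_r-e_{r'}$ if $u_x(s)>0$, and to $e_{r'}-e_r$ otherwise. Both $u_x-u_z$ and $u_z-u_y$ start with a positive entry and have norm at most $q+1<2q$. By (iii), $xPzPy$. ∎

**Corollary 1.** *Let $n\ge4$ and let $R$ satisfy SSI.*

1. *$R$ satisfies WIVIP if and only if it is $R^L$ or $R^{DL}$ with fixed tie-breaking.*
2. *$R$ satisfies NT if and only if it is the null rule or one of the four lexicographic rules.*
3. *$R=R^L$ if and only if all individuals are tied at $\succsim^0$, and $1P2$ and $1P3$ hold at*
$$\succsim^*:\ \{\{1\}\}\succ\text{rest}\succ\{\{1,2\}\}.$$

*Proof.* The named rules have the stated properties. Conversely, each of the three conditions implies NI. For the third, SSI carries the ties at $\succsim^0$ to $\{X\}\succ\text{rest}$. So Theorem 2 applies.

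WIVIP excludes the null rule and the two inverses. NT forces universal indifference at $\succsim^0$, and this makes the tie-breaking trivial. At $\succsim^*$ we have $w_{12}=(1,-1)$ and $w_{13}=(1,-2,1)$. Thus $1P2$ leaves only $R^L$ and $R^{DL}$, and $1P3$ excludes $R^{DL}$. ∎

**Remark 2.** Two rankings are the fewest possible in part 3, because every constant SRS satisfies SSI.

Part 3 also contains the first half of Theorem 1 for $n\ge4$. WIVIP and IWS give the two comparisons at $\succsim^*$. If $xPy$ held at $\succsim^0$, it would hold at $\{X\}\succ\text{rest}$ by SSI, then at $\{X\}\succ\{\{y\}\}\succ\text{rest}$ by IWS, and then at $\{\{y\}\}\succ\text{rest}$ by SSI. This contradicts WIVIP.

The bound $n\ge4$ is sharp. Let $n=3$. Call $x$ *strong*, *even*, or *weak* according as $\{x\}$ is better than, tied with, or worse than $X\setminus\{x\}$. Criterion 1 prefers the individual whose singleton is better. Criterion 2 prefers the individual whose complement is worse.

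For $i,j\in\{1,2\}$, let $R^{ij}$ rank strong individuals above even ones and even individuals above weak ones. Even individuals are tied. Strong individuals are compared by criterion $i$ and then by the other criterion. Weak individuals are compared by criterion $j$ and then by the other criterion. We have $R^{12}=R^L$ and $R^{21}=R^{DL}$, whereas $R^{11}$ and $R^{22}$ are two further rules satisfying NT and WIVIP.

**Proposition 1.** *Let $n=3$. An SRS satisfies NI and SSI if and only if it is the null rule, or some $R^{ij}$ or its inverse with fixed tie-breaking.*

*Proof.* Here $q=1$ and $u_x=e_{p(\{x\})}-e_{p(X\setminus\{x\})}$. The outcome of $R^{ij}$ for $x,y$ depends only on the restriction of the ranking to $D_{xy}\cup D_{yx}$, and it is a tie if $u_x=u_y$. If $u_x-u_y$ is a copy of $\rho$, then one of $u_x,u_y$ is zero or they share a unit. In each case $R^{ij}$ gives $xPy$. So NI holds, and Lemma 1 gives SSI. Inversion and fixed tie-breaking do not affect this argument.

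For the converse, we follow the proof of Theorem 2. Its symmetry operations preserve the present list, since reversing the input turns $R^{ij}$ into the inverse of $R^{ji}$. Statement (i) follows at once from (2).

For $s<t$, identify $e_s-e_t$ with the interval $[s,t]$. Say that $[s,t]$ and $[s',t']$ *cross*, with the former on the left, if $s<s'<t<t'$.

For (ii), arrange $\rho\in C_{21}$ as before, suppose $\gamma=2$, and define $W$ in the same way. Since $0\notin W$, (4) shows that $W$ consists of intervals and is closed under enlarging them. By Lemma 1, the outcome for $1,2$ is the same whenever $-u_1$ and $-u_2$ cross with $-u_1$ on the left.

- Suppose $1R2$ in that situation. Starting from an interval in $W$, reset $-u_2$ to an interval crossing it on the right. Then reset $-u_1$ to an extension of that interval to the right. By enlarging first, we obtain an element of $W$ with any prescribed left endpoint.
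- Suppose $2R1$. Reset $u_2$ to $u_1$, and then reset $-u_1$ to an interval crossing $-u_2$ on the left. We similarly obtain any prescribed right endpoint.

In either case, some $v\in W$ cancels a unit of $u_3$. Then $\|u_3+v\|\le1$, contradicting $\gamma=2$.

The proof of (iii) up to (5) is valid for $q=1$. So either $R$ is null or we may assume $\rho\in G$. In the latter case, strong individuals beat even ones, and even individuals beat weak ones. Resetting $u_z=0$ shows that strong individuals beat weak ones.

Consider two strong individuals. A properly larger interval wins. This follows from $\rho\in G$ if the intervals share an endpoint, and otherwise through an intermediate interval for the third individual.

Now let $u_x,u_y$ cross with $u_x$ on the left, and suppose $xRy$. Reset $u_z$ first to an interval slightly smaller than $u_y$, and then to one slightly larger than $u_x$. By Lemma 1, the left interval wins strictly for the ordered pairs $(x,z)$ and $(z,y)$, and hence, by iteration, for all six. If instead $yPx$, the same argument shows that the right interval always wins. Two intervals with disjoint interiors are compared through a third interval crossing both.

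Thus distinct intervals are compared with criterion 1 first if the left one wins, and with criterion 2 first if the right one wins. Weak individuals are treated in the same way, using the intervals $-u_x$, for which smaller is better. When $u_x=u_y$, the outcome is that of $\succsim^0$. ∎

We next remove NI. This brings in one further kind of rule, in which every triple contains a comparison fixed in advance.

**Definition 6.** A *narrow rule* on $Y\subseteq X$ is specified by a strict partial order $\gg$ on $Y$ with no three pairwise incomparable elements, together with a function from signatures to outcomes for each incomparable pair. It always gives $xPy$ when $x\gg y$. The functions are arbitrary, subject to one restriction:

> (E) If $x\gg z$ and $y$ is incomparable with both, no ranking gives both $zRy$ and $yRx$.

**Example 1.** Start from the order $1,2,\dots,n$. Let $y=x+1$ overtake $x$ exactly when every coalition in $D_{yx}$ is better than every coalition in $D_{xy}$. With $z=x+2$, overtaking of $x$ by $y$ requires $\{y\}\succ\{x,z\}$, while overtaking of $y$ by $z$ requires the opposite. So (E) holds, and this is a narrow rule on $X$.

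**Theorem 3.** *Let $n\ge3$. An SRS satisfies SSI if and only if there is an ordered partition $(X_1,\dots,X_m)$ of $X$ with the following properties.*

- *At every ranking, members of earlier blocks are strictly above members of later blocks.*
- *On each block, the SRS is a narrow rule or coincides with a rule listed in Theorem 2 (Proposition 1 if $n=3$).*

*Moreover, every choice of an ordered partition and of such rules on its blocks defines an SRS.*

*Proof.* The 'if' part follows from Lemma 1.

For the last assertion, we must check that a narrow rule is transitive on each triple. This is clear if all three pairs are comparable. If exactly one pair is incomparable, the third individual is above both of its members or below both, so any outcome is allowed. In the remaining case, $x\gg z$ and $y$ is incomparable with both. By (E), the result is $yRxPz$ with $yPz$, or $xPzRy$ with $xPy$, or $xPyPz$. Each is a weak order.

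For the 'only if' part, write $x\gg y$ if $xPy$ at every ranking. This is a strict partial order whose incomparable pairs are the free pairs. Take as blocks the connected components of the graph of free pairs. If $\{x,x'\}$ is free, then $x\gg y\gg x'$ is impossible. Hence all comparisons between two given blocks point in the same direction, and $\gg$ orders the blocks linearly.

On a block without a triangle, $R$ is narrow by Lemma 1 and transitivity. Suppose a block contains a triangle. If $n=3$, then NI holds, since $\succsim^0$ and $\{X\}\succ\text{rest}$ have the same signatures. So Proposition 1 applies.

Let $n\ge4$, and let $Y$ be a maximal clique containing the triangle. By $(\ast)$, $R$ coincides on $Y$ with a listed rule. It remains to show that $Y$ is the whole block. If not, some $z\notin Y$ forms a free pair with some $x\in Y$.

Fix $y\in Y\setminus\{x\}$ and consider the triple $\{x,y,z\}$. At any ranking, we can reset $u_y$ so that $u_y-u_x$ is a copy of $\rho$, or of $-\rho$, as we choose. To do so, move one unit of $u_x$, or take $u_y=\pm\rho$ if $u_x=0$. We can therefore obtain either $yRx$ or $xRy$ while preserving the outcome for $x,z$.

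Starting from a ranking with $xRz$, we obtain $yRz$. Starting from one with $zRx$, we obtain $zRy$. So $z$ forms a free pair with every member of $Y$, contradicting maximality. ∎

We now turn to the second half of Theorem 1 and replace NT and WIVIP by NI.

**Theorem 4.** *Let $n\ge3$. An SRS satisfies NI, TO, and SI if and only if, on the rankings other than $\succsim^0$, it is either the null rule or of the form*
$$xRy\iff\varepsilon x_1+c_x\ge\varepsilon y_1+c_y,$$
*where $\varepsilon\in\{1,-1\}$ and the real handicaps $c_x$ are fixed, with $|c_x-c_y|\le2^{n-2}$ for all $x,y$. The value at $\succsim^0$ is arbitrary.*

*Proof.* Put $N:=2q=2^{n-2}$. The listed rules satisfy TO. They satisfy SI because a proper slide preserves $x_1-y_1$ and the number of classes. Taking $\Sigma_1=D_{xy}$ or $\Sigma_1=D_{yx}$ shows NI.

For the converse, TO lets us consider only rankings with two classes. We prove:

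- (i) The outcome for $x,y$ depends only on $d=x_1-y_1$.
- (ii) Either all outcomes are ties, or they are given by the sign of $\varepsilon d+h_{xy}$, with a common $\varepsilon$ and constants $h_{xy}=-h_{yx}\in[-N,N]$.
- (iii) The constants $h_{xy}$ can be replaced by differences $c_x-c_y$.

*Proof of (i).* There are at least four nondiscriminating coalitions, and a class containing two of them may give away either one. Moving them one at a time, we make $X$ the only nondiscriminating coalition in $\Sigma_1$. From now on, $X$ and $\emptyset$ keep both classes nonempty.

Slide a balanced family down so that $\Sigma_1=\{X\}\cup\Gamma$, where $\Gamma$ consists of $|d|$ members of $D_{xy}$ or of $D_{yx}$, according to the sign of $d$. If $|d|=N$, then $\Gamma$ is unique. Otherwise, the exchanges in the proof of Lemma 1 connect all choices of $\Gamma$.

*Proof of (ii).* Let $E_{xy}$ be the set of integers $d\in[-N,N]$ giving $xRy$. It is nonempty by NI.

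If $|a|,|b|,|a+b|\le N$, the integers $a+b,b,0$ can be translated into $[-q,q]$. Use the translates as the values of $u_x,u_y,u_z$ at the top class, with $X$ on top and $\emptyset$ below. This gives a ranking with $x_1-y_1=a$ and $y_1-z_1=b$. Within this range, transitivity therefore yields
$$a\in E_{xy},\ b\in E_{yz}\ \Rightarrow\ a+b\in E_{xz},\qquad a\notin E_{xy},\ b\notin E_{yz}\ \Rightarrow\ a+b\notin E_{xz}.\tag{6}$$
The first conclusion is strict if either premise is strict.

Name a triple so that $1R2R3$ when all differences are zero. Put $A:=E_{21}$, $B:=E_{32}$, and $C:=E_{31}$. By (6), $C\subseteq A\cap B$. Let $\gamma\in C$ have least absolute value.

If $\gamma=0$, all three individuals are tied at zero, and (6) shows that all six sets coincide. Repeatedly adding $1$ then shows that the outcome is always a tie, or is the sign of $d$, or is the sign of $-d$.

Otherwise, we may assume $\gamma>0$ by replacing every $d$ by $-d$. Suppose $A$ has a negative element, and let $a$ be the largest one. Since $\gamma\in B$, we get $a+\gamma\in C\subseteq A$. So $0\le a+\gamma<\gamma$, contradicting the choice of $\gamma$. Thus $A$ has no negative element.

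Let $a\in A$ with $a<N$. Since $\gamma-1\notin C$, we have $\gamma-1-a\notin B$. Since $\gamma\in C$, it follows that $a+1\in A$. Hence $A=\{\alpha,\dots,N\}$ for some $\alpha\ge0$. In the same way, $B=\{\beta,\dots,N\}$ with $\beta\ge0$.

Let $c\in C$ with $c<N$. Since $\alpha-1\notin A$, we have $c-\alpha+1\in B$, and so $c+1\in C$. Hence $C=\{\gamma,\dots,N\}$.

In each of these three sets, only the least element can give a tie:

- A tie at $a>\alpha$ in $A$ gives $\gamma-a\in E_{32}$, and then $\gamma-a+\alpha\in C$.
- A tie at $b>\beta$ in $B$ gives $\gamma-b\in E_{21}$, and then $\gamma-b+\beta\in C$.
- A tie at $c>\gamma$ in $C$ gives $\alpha-c\in E_{23}$, and then $\alpha-c+\gamma\in A$.

Each conclusion lies below the least element of its set, which is impossible. So we may take $h_{21}=-\alpha$ if $\alpha$ gives a tie and $h_{21}=-\alpha+\frac12$ otherwise, and similarly for the other pairs.

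This proves (ii) on each triple. The sign of $\varepsilon d+h_{xy}$ is nonconstant on $[-N,N]$ and determines $\varepsilon$. Thus triples sharing a pair are both null or have the same $\varepsilon$, and (ii) holds on $X$.

*Proof of (iii).* Put $h_{xx}:=0$ and define a complete relation on $X\times\mathbb Z$ by
$$(x,i)\sqsupseteq(y,j)\iff i-j+h_{xy}\ge0.$$
We claim that it is transitive. A failure must involve three distinct individuals. It gives integers $a,b,c$ with sum zero such that
$$a\ge-h_{xy},\qquad b\ge-h_{yz},\qquad c\ge-h_{zx},$$
with at least one strict inequality. All three integers are at least $-N$. If, say, $a>N$, then $b,c<0$, and $(N,\,b+a-N,\,c)$ is another such triple, now inside $[-N,N]^3$. So we may assume that all three lie in this range. A ranking with differences $\varepsilon a,\varepsilon b,\varepsilon c$ then contradicts transitivity of $R$.

Let $k_x$ be the least integer with $(x,k_x)\sqsupseteq(1,0)$. Then $(x,k_x+1)\sqsupseteq(1,1)\sqsupset(y,k_y)$ for all $x,y$. Choose numbers $\varphi_x\in[0,1)$ that order the $n$ points $(x,k_x)$ as $\sqsupseteq$ does, and put $c_x:=\varphi_x-k_x$. Since $\sqsupseteq$ is invariant under a common integer shift, it is represented by $(x,i)\mapsto i+c_x$. This gives the required formula. Finally, $(x,N)\sqsupseteq(y,0)$ gives $c_y-c_x\le N$. ∎

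The second half of Theorem 1 follows. NT makes the handicaps equal and ties everyone at $\succsim^0$. WIVIP then excludes the null rule and $\varepsilon=-1$.

The axioms of Theorem 1 can now be divided into two blocks:
$$R^L=[\text{NI}+\text{SSI}]+[\text{WIVIP}+\text{IWS}],\qquad R^P=[\text{NI}+\text{TO}+\text{SI}]+[\text{WIVIP}+\text{NT}].$$
In each case, the first block determines an explicit family of rules, and the second only selects a member of it.

### 3.3. Independence axioms and SRSs: logical independence

Let $R^{\mathrm{fix}}$ always return the same linear order. Let $R^{\cap}$ rank the members of $\bigcap\Sigma_1$ above all other individuals, with ties inside both groups. In Table 3, an entry 1 means that the axiom holds and 0 means that it fails.

**Table 3: SRSs and axioms**

| | NI | TO | SI | SSI |
|---|---|---|---|---|
| $R^L$ | 1 | 0 | 1 | 1 |
| $R^P$ | 1 | 1 | 1 | 0 |
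| $R^{\mathrm{fix}}$ | 0 | 1 | 1 | 1 |
| $R^{\cap}$ | 1 | 1 | 0 | 0 |

The entries 1 and the row of $R^{\mathrm{fix}}$ follow from the definitions. The remaining entries are checked as follows.

- $R^L$ ties 1 and 2 at $\{X\}\succ\text{rest}$, but not at $\{X\}\succ\{\{1\}\}\succ\text{rest}$.
- $R^P$ ties 1 and 2 at the latter ranking, but not after $X$ slides into the second class.
- $R^\cap$ gives $1P2$ at $\{\{1\}\}\succ\text{rest}$, but ties them after $\emptyset$ slides into the top class.

The table gives the following.

**Proposition 2.** *The axioms in Theorem 2 are logically independent, and so are those in Theorem 4.*

## 4. Conclusion

For at least four individuals, SSI, NI, and transitivity of the output force an SRS to be null or lexicographic with fixed tie-breaking (Theorem 2). In the characterization of lex-cel in [8], WIVIP and IWS can therefore be replaced by the outcomes at two rankings. Proposition 1 settles the exceptional case of three individuals, and Theorem 3 describes the SSI solutions with no other axiom. For plurality, weakening NT and WIVIP to NI admits only fixed handicaps, inversion, the null rule, and a free value at $\succsim^0$ (Theorem 4). We have not classified the solutions satisfying TO and SI without NI, or those satisfying SI alone.
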